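# The Least Model Order for Reduced Order Model Predictive Control of Diffusive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order model predictive control (ROMPC) plans with a small model and tightens the constraints by the worst-case error with which the plant tracks the plan. This work determines how many states the model needs for prescribed tightenings. The plants are stable, symmetric, discrete-time diffusion models with one input and one collocated output, whose slow modes are closely spaced and follow a power law with exponent $\alpha\in(0,1)$. A long heated rod is an example. Let the output tightening be $e^{-a}$, the input tightening $e^{-b}$ with $2\le b\le a$, and the sensor noise bound $e^{-a-m}$, where $m$ exceeds a positive constant. For large $a$ the least order is
$$\pi^{-2}\big[\,b^2/(2\alpha)+a\log_+(a/m)\,\big]+O(a+b\log b).$$
The lower bound covers every linear time-invariant model and every stabilizing linear time-invariant feedback of the measured tracking error, whatever its order. It is attained by a Galerkin model with the usual observer-based feedback. Balanced truncation can be far from optimal. With a fixed input tightening, noise equal to half the output tightening, and a sufficiently long rod, it needs $\Omega(a^2)$ states for every choice of gains, whereas $(1+o(1))\pi^{-2}a\log a$ states suffice.

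## I. Introduction

Discretized partial differential equations are usually too large to serve as prediction models in a real-time optimization. The ROMPC scheme of Lorenzetti, McClellan, Farhat and Pavone [1] instead optimizes the trajectory of a reduced order model (ROM). An observer-based controller, built on the same ROM, makes the full order model (FOM) follow that trajectory. The worst-case tracking errors define tubes around the planned input and output, and the constraints are tightened by the tube radii. The ROM order sets the online cost, and the radii determine how much of the operating range is lost.

Several methods bound the error caused by a given ROM, using linear programs [1], [2] or auxiliary error dynamics [3]–[5]. The method of [6] selects online the smallest certifiable member of a given family of ROMs. These results certify particular designs and leave open how much better another design could be. In most examples of [1], the ROM is first chosen for open-loop accuracy by balanced truncation, and the gains are computed afterwards. Optimizing the gains is reported there to improve the $\mathcal H_2$ cost by only a few percent.

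Open-loop accuracy is well understood for diffusion. The transfer functions are Markov functions, and a branch point on the boundary limits rational approximation to the root-exponential convergence discovered by Newman [7]. Error bounds for interpolants and near-optimal node distributions are available [8]–[10]. It is also well known that a model used under feedback should be reduced with a frequency weight [11], [12], and that Bode's integral restricts the attainable weights [13]. To our knowledge, these facts have not been turned into a sharp order bound that optimizes over the model and the feedback together.

*Statement of Contributions:* We prove such a bound, asymptotically for small output tubes, for collocated single-input diffusion models with a finely resolved power-law spectrum. The lower bound shows how far any choice of ROM, gains and constant error bounds can improve the scheme of [1]. A matching synthesis leaves its online algorithm unchanged. Three consequences follow for this class.

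1. Only the input tube pays the root-exponential price of open-loop approximation. The extra order needed for the output tube has a leading term that does not depend on the plant.
2. The benefit of feedback disappears when the output tube is below the sensor noise bound by any fixed factor.
3. When the spectrum extends to sufficiently slow modes, every ROM with nearly optimal open-loop accuracy, including balanced truncation, can need almost the square of the least order.

*Organization:* Section II defines the plants and the design problem. Section III states the main theorem and develops the lower bound. Section IV gives the synthesis, and Section V verifies the assumptions for a rod. Proofs are in the Appendix.

## II. Problem Formulation

### A. Full Order Model

The FOM has a scalar input and a scalar output:
$$x^f_{k+1}=A^fx^f_k+B^fu_k,\qquad z_k=H^fx^f_k,\qquad y_k=z_k+v_k. \tag{1}$$
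The matrix $A^f$ is real symmetric with eigenvalues $\lambda_j\in[0,1)$, and $H^f=(B^f)^T$. The constraints are $|u_k|\le1$ and $|z_k|\le1$. The noise satisfies $|v_k|\le\nu$.

We write transfer functions in the delay variable $\zeta$, so that stability means having no poles in $|\zeta|\le1$. The sum of the absolute Taylor coefficients of $f$ is $\|f\|_1$. The transfer function of (1) is
$$G(\zeta)=\zeta\sum_j\mu_j\frac{1-\lambda_j}{1-\lambda_j\zeta},\qquad \mu_j\ge0. \tag{2}$$
We take the static gain $\sum_j\mu_j$ to be one, so $|G|\le1$ on the unit circle. The logarithmic time constant of mode $j$ is $\xi_j=\log\frac{1+\lambda_j}{1-\lambda_j}$, and we write $\mu(J)=\sum_{\xi_j\in J}\mu_j$.

The desired output and input tube radii are $e^{-a}$ and $e^{-b}$, where $2\le b\le a$. The *noise margin* $m$ is defined by $\nu=e^{-a-m}$, with $m=\infty$ if $\nu=0$. Fix $\alpha\in(0,1)$, $c_0\ge1$ and $m_0>0$.

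**Assumption 1.** $\mu([\xi,\infty))\le c_0e^{-\alpha\xi}$ for all $\xi\ge0$.

**Assumption 2.** $\mu([\xi,\xi+a^{-2}))\ge c_0^{-1}a^{-2}e^{-\alpha\xi}$ for all $\xi\in[c_0,\Xi]$, where $\Xi=b/\alpha+\log a$.

Assumption 1 limits the gain of the slow modes. Assumption 2 requires these modes to be present, and closely spaced, over the time scales relevant to the pair $(a,b)$. If it holds for $(a,a)$, then it holds for every $b\le a$.

Throughout, $a$ is larger than a constant $a_0$. This constant, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\alpha$, $c_0$ and $m_0$. In particular they do not depend on the FOM dimension $n^f$. We write $t_+=\max\{t,0\}$ and $\log_+t=\log\max\{t,1\}$.

### B. Reduced Order Model and Controller

A ROM of order $n$ is a real triple $(A,B,H)$ with transfer function $\hat G=\zeta H(I-\zeta A)^{-1}B$ and error $E=G-\hat G$. The same matrix $H$ models the measurement and the performance output, as it does in every projection of (1). The scheme of [1] is
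$$\begin{aligned}\bar x_{k+1}&=A\bar x_k+B\bar u_k, & \bar z_k&=H\bar x_k,\\ \hat x_{k+1}&=A\hat x_k+Bu_k+L(y_k-H\hat x_k),\quad & u_k&=\bar u_k+K(\hat x_k-\bar x_k),\end{aligned}\tag{3}$$
where $\bar u$ is supplied by the optimizer. Let $\delta_z=z-\bar z$ and $\delta_u=u-\bar u$. Subtracting the two state equations gives
$$\delta_u=F(\delta_z+v),\qquad F=\zeta K\big(I-\zeta(A+BK-LH)\big)^{-1}L.$$
The gains must make
$$A_\epsilon=\begin{bmatrix}A^f&B^fK\\ LH^f&A+BK-LH\end{bmatrix}$$
Schur stable. With the sensitivity $S=(1-GF)^{-1}$ and $T=1-S$,
$$\delta_z=SE\,\bar u-Tv,\qquad \delta_u=FS\,(E\bar u+v). \tag{4}$$

For the lower bounds we allow any *stabilizing controller*. This means any real, causal, finite-dimensional linear time-invariant system $F$ from $y-\bar z$ to $\delta_u$ that internally stabilizes (1). Its order is unrestricted.

### C. Error Tubes

Let $\Delta_z$ and $\Delta_u$ be the suprema of $|\delta_{z,0}|$ and $|\delta_{u,0}|$ over all closed-loop solutions that are bounded on $k\in\mathbb Z$ and satisfy $|\bar u_k|\le1$, $|\bar z_k|\le1$ and $|v_k|\le\nu$. If $A$ is Schur stable, (4) gives
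$$\Delta_z\le\|SE\|_1+\nu\|T\|_1,\qquad \Delta_u\le\|FSE\|_1+\nu\|FS\|_1. \tag{5}$$
Define $n^*$ as the least order of a design (3) with $A_\epsilon$ Schur stable, $\Delta_z\le e^{-a}$ and $\Delta_u\le e^{-b}$.

**Remark 1.** Every bounded solution is a limit of solutions started with zero error in the distant past. The tightenings computed in [1, Sec. VI] are therefore at least $\Delta_z$ and $\Delta_u$. So are any other constants valid for all admissible ROM trajectories. Conversely, if $A$ is Schur stable, the contribution of initial states to the computed tightenings vanishes as their horizon $\tau$ grows. Their upper limits are then at most the right sides of (5).

## III. Limits on Closed-Loop Performance

**Theorem 1 (Least Order).** *Suppose Assumptions 1 and 2 hold. If $m\ge m_0$, then*
$$\pi^2n^*=\frac{b^2}{2\alpha}+a\log_+\frac am+O(a+b\log b), \tag{6}$$
$$n^*\asymp b^2+a\log\Big(2+\frac am\Big). \tag{7}$$
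*If $m\le-m_0$ and Assumption 2 holds for $(a,a)$, then*
$$\pi^2n^*=\frac{a^2}{2\alpha}+O(a\log a). \tag{8}$$
*The lower bounds do not need Assumption 1. They hold for every ROM, stable or not, with every stabilizing controller. The upper bounds do not need Assumption 2. They are attained in (3) by a controllable and observable Galerkin ROM, with $A$, $A+BK$, $A-LH$ and $A_\epsilon$ all Schur stable.*

In the designs that attain the upper bounds, the right sides of (5) are strictly below the targets. By Remark 1, the error analysis of [1] certifies them for large $\tau$. Table I shows three special cases.

**Table I.** Order needed as $a\to\infty$ with $b$ fixed, under Assumption 1 and Assumption 2 for $(a,a)$. The last column follows from Corollary 1 below.

| Sensor noise $\nu$ | Least order | Balanced truncation, any stabilizing controller |
|---|---|---|
| $0$ | $\Theta(a)$ | $\Omega(a^2/\log^2a)$ |
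| $e^{-a}/2$ | $(1+o(1))\,\pi^{-2}a\log a$ | $\Omega(a^2)$ |
| $2e^{-a}$ | $(1+o(1))\,a^2/(2\alpha\pi^2)$ | $\Omega(a^2)$ |

### A. From Tubes to Frequency Responses

The lower bound uses only sinusoidal plans and sinusoidal noise.

**Lemma 1 (Necessary Conditions).** *If a ROM and a stabilizing controller achieve $\Delta_z\le e^{-a}$ and $\Delta_u\le e^{-b}$, then on the unit circle*
$$|E|\le4e^{-b},\qquad |SE|\le4e^{-a}, \tag{9}$$
*and $|1-S|\le e^m$.*

### B. The Cost of Accuracy

Two budgets compete. Each pole of the ROM supplies at most $\pi^2$ units of logarithmic accuracy, integrated over logarithmic time constants. Feedback obeys Bode's integral, which is taken over *linear* frequency. Feedback can therefore suppress the output error on the narrow band of frequencies below roughly $m/a$, although this band contains almost all of the logarithmic time scales. Full accuracy is then needed only on a logarithmic range of length $\log(a/m)$. The next result shows that this remaining cost cannot be avoided.

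**Proposition 1.** *Suppose Assumption 2 holds. Let $S$ be real, rational and stable, with $S(0)=1$ and $|S|\le e^M$ on the unit circle, where $M\ge1$. If a ROM of order $n$ satisfies (9), then*
$$\pi^2n\ge\frac{b^2}{2\alpha}+ca-Cb, \tag{10}$$
$$\pi^2n\ge\frac{b^2}{2\alpha}+(a-b)\log_+\frac aM-Ca. \tag{11}$$

The proof tests the error against functions that vanish at the ROM poles, as in the Hankel lower bound of [14]. It counts the poles with Newman's integral estimate [7].

### C. Balanced Truncation

A ROM with nearly optimal open-loop accuracy has already spent almost all of its order on the first term of (10) and (11).

**Corollary 1 (Accurate Models Need More States).** *Suppose Assumption 1 holds and Assumption 2 holds for $(a,a)$. Let a ROM of order $n$ satisfy*
$$\max_{|\zeta|=1}|E|\le(n+2)^\gamma e^{-\pi\sqrt{2\alpha n}} \tag{12}$$
*for a fixed $\gamma\ge0$. If some stabilizing controller achieves $\Delta_z\le e^{-a}$ and $\Delta_u\le e^{-2}$, then $n\gtrsim a^2/\log^2a$. If also $m\le\sqrt a$, then $n\gtrsim a^2$. Here the constants and $a_0$ may also depend on $\gamma$. Balanced truncation satisfies (12) with $\gamma$ depending only on $\alpha$ and $c_0$.*

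## IV. Controller Synthesis

This section uses Assumption 1 and $m\ge m_0$. We choose a target sensitivity, then a ROM adapted to it, and finally the gains.

### A. Target Sensitivity

Let $r=\lceil a\rceil$, $\ell=\lceil16/m_0\rceil$, $\eta=c_1\min\{m,r\}$ and $\kappa=\eta/r$, where $0<c_1\le1/12$. Define
$$S_0=P\,(1+\eta\zeta)\,R^r,\qquad R=\frac{1-\zeta}{1-(1-\kappa)\zeta},\qquad P=1-\Big(1+\frac2\ell\Big)\zeta^2+\frac2\ell\zeta^{\ell+2}. \tag{13}$$
The factor $R^r$ attenuates frequencies below $\kappa$. The factor $1+\eta\zeta$ accounts for the delays in the plant and the observer. The polynomial $P$ has a double zero at $\zeta=1$, which keeps the peak noise gain small.

**Lemma 2 (Noise Gain).** *We have $S_0(0)=1$ and $S_0'(0)=0$. If $c_1$ is small enough, depending only on $m_0$, then $\|1-S_0\|_1\le e^{m/2}$.*

### B. Reduced Order Model

Put $s=1-\zeta$ and $x(s)=(I-\zeta A^f)^{-1}B^f$. Given distinct nodes $s_i\in(0,1]$, let $V$ be a real matrix with orthonormal columns whose range contains every $x(s_i)$. The Galerkin ROM is $A=V^TA^fV$, $B=V^TB^f$, $H=B^T$. Its eigenvalues lie in $[0,1)$. Write $\Phi(s)=G/\zeta$ and $\hat\Phi(s)=\hat G/\zeta$.

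The following estimate is a variant of the Blaschke product bounds in [8], [9].

**Lemma 3 (Galerkin Error).** *Let $\beta=\prod_i\frac{\sqrt{s_i}-\sqrt s}{\sqrt{s_i}+\sqrt s}$, and let $s_1$ be any one of the nodes. For $|\arg s|\le3\pi/4$,*
$$|\Phi(s)-\hat\Phi(s)|\lesssim\begin{cases}s_1^\alpha,&|s|\le s_1,\\ |s|^\alpha|\beta|^2,&|s|\ge s_1\text{ and }|\beta|\le1/2.\end{cases}$$

Set $b'=b+3\log a$, $a'=r+2\eta$ and $\xi_*=\log(e/\kappa)$. Define
$$\Psi(\xi)=(b'+6-\alpha\xi)_++a'\,\mathbf 1_{\{\xi\le\xi_*\}},\qquad \varrho=\frac{\Psi\,\mathbf 1_{[0,\infty)}}{\pi^2-2\pi/r}+C_1a\big(\mathbf 1_{[0,1]}+\mathbf 1_{[\xi_*,\xi_*+1]}\big), \tag{14}$$
where $C_1$ is a large constant. Place a node at $e^{-\xi}$ each time $\int_0^\xi\varrho$ first reaches a positive integer, and include the node $s_1=e^{-b'/\alpha}$. The first term of $\Psi$ is the tapered distribution used in open-loop approximation [10]. The second adds accuracy where $S_0$ does not attenuate.

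**Proposition 2.** *The number $n_1$ of these nodes satisfies*
$$\pi^2n_1\le\frac{b^2}{2\alpha}+a\log_+\frac am+O(a+b\log b). \tag{15}$$
*Every Galerkin ROM whose subspace contains the corresponding vectors $x(s_i)$ satisfies*
$$\|E\|_1\lesssim e^{-b}/a,\qquad \|S_0E\|_1\lesssim e^{-a}/a. \tag{16}$$

### C. Controller and Estimator Gains

Let $\hat G_1$ be the Galerkin model on the span of these $n_1$ vectors. We use the internal model controller [15]
$$F=-\frac{1-S_0}{S_0\hat G_1}. \tag{17}$$
Enlarging the ROM by $O(a)$ states allows $F$ to be realized in the form (3). This is a scalar case of the observer-based realization of a given compensator [16].

**Algorithm 1** (Model and Gain Synthesis)

1. Form $S_0$ from (13) and the nodes from (14).
2. Add any $r+\ell+3$ further distinct nodes in $(0,1]$. Let $(A,B,H)$ be the Galerkin ROM on the span of all the vectors $x(s_i)$.
3. If these vectors are dependent, return this ROM with $K=0$ and $L=0$.
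4. Otherwise form $\hat G_1$ from the first $n_1$ nodes, and form $F$ from (17).
5. Compute $K$ and $L$ that realize $F$ by pole placement, as in the proof of Proposition 3. Return them with the ROM.

**Proposition 3.** *There is a constant $C_2$ such that, if $a-b\ge C_2$, Algorithm 1 returns a controllable and observable ROM of order at most $n_1+O(a)$. The matrices $A$, $A+BK$, $A-LH$ and $A_\epsilon$ are Schur stable. The right sides of (5) are strictly less than $e^{-a}$ and $e^{-b}$, respectively.*

### D. Remarks

The results are asymptotic. The constants in the remainder terms have not been optimized, and the conditioning of the pole placement has not been studied, so no saving is claimed at a particular finite tolerance. The lower bounds concern constant tubes and feedback of $y-\bar z$, as in [1]. They do not cover trajectory-dependent tubes or an additional feedforward filter.

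## V. Example: Heat Flow in a Rod

Consider the explicit finite difference model
$$X_{i,k+1}=\tfrac14\big(X_{i-1,k}+2X_{i,k}+X_{i+1,k}\big),\qquad i=1,\dots,n^f.$$
The boundary temperature $X_0=u$ is controlled. The far end is insulated, so $X_{n^f+1}=X_{n^f}$. The output is $z=X_1$. With $x^f=2X$, this model has the form (1) with $B^f=e_1/2$.

**Proposition 4.** *The rod has static gain one. With $\alpha=1/2$ and an absolute constant $c_0$, it satisfies Assumption 1 for every $n^f$, and Assumption 2 whenever $n^f\ge a^3e^b$.*

For such rods and $m\ge m_0$, Theorem 1 gives
$$n^*=\pi^{-2}\big[b^2+a\log_+(a/m)\big]+O(a+b\log b).$$
When the input tube is fixed, a grid size polylogarithmic in the inverse output tolerance is enough for this formula to apply. Formula (8) and Corollary 1 apply once $n^f\ge a^3e^a$.

## VI. Conclusion

For collocated scalar diffusion models with a finely resolved power-law spectrum, we have determined the least ROMPC order needed for given tubes. The result holds for small output tubes that differ from the noise bound by at least a fixed factor. Its leading constant is exact whenever $n^*/a\to\infty$. Optimizing the gains cannot make up for choosing the ROM by open-loop accuracy alone, whereas choosing the sensitivity first attains the limit within the original scheme.

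*Future Work:* The leading constant remains open when $n^*\asymp a$, as does the transition near $m=0$. Other open cases are nonlinear tracking feedback and non-collocated or multivariable plants. For those plants the positivity used in Proposition 1 would need a replacement.

## Appendix

### Proof of Lemma 1

Fix $\zeta$ on the unit circle with $I-\zeta A$ invertible, and put $\rho=1/\max\{1,|\hat G(\zeta)|\}$. Since $|G|\le1$, we have $1/\rho\le1+|E|$.

Take $v=0$ and $\bar u_k=\rho\operatorname{Re}(e^{i\phi}\zeta^{-k})$, with all states sinusoidal. This solution is bounded and admissible. Maximizing (4) over $\phi$ gives $\rho|SE|\le e^{-a}$ and $\rho|FSE|\le e^{-b}$. The identity $E=SE-GFSE$ then gives $|E|\le2e^{-b}(1+|E|)$.

Because $2e^{-b}<1/2$, it follows that $|E|\le1$ and $\rho\ge1/2$. This proves (9) at all but finitely many points of the circle. Hence $E$ has no pole there, and (9) holds everywhere by continuity.

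Finally, take $\bar u=0$, $\bar x=0$ and sinusoidal noise of amplitude $\nu$. This gives $\nu|1-S|\le e^{-a}$. ∎

### Proof of Proposition 1

*Step 1: the weight.* Work in the unit disk of the variable $q=1/\zeta$. Real rational functions have the same modulus at $q$ and $1/q$ on the circle. Let $U\ge0$ be the Poisson integral of $\log\max\{1,e^{a-b}|S|\}$. Jensen's inequality and $S(0)=1$ give $U(0)\ge a-b$. This is where Bode's integral enters.

The harmonic function $a-b+M-U$ is also nonnegative, and its value at zero is at most $M$. Apply Harnack's inequality to both functions at $\lambda=\tanh(\xi/2)$, where $\xi\ge0$. It gives
$$U(\lambda)\ge\chi(\xi):=\max\{(a-b)e^{-\xi},\ a-b-Me^{\xi}\}.$$
Let $\Omega$ be the bounded analytic function with $|\Omega|=e^{b+U}$ and $\Omega(0)>0$. By symmetry it is positive on $(-1,1)$. By (9), $|\Omega(q)E(1/q)|\le4$ almost everywhere on the circle.

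*Step 2: testing the error.* The function $\hat G(1/q)$ has no poles on the circle. It has at most $n$ poles $q_i$ inside, counted with multiplicity. Put $\Theta(q)=\prod_i(q-q_i)/(1-\bar q_iq)$, which is real on $(-1,1)$. By (2) and the residue theorem,
$$\frac1{2\pi i}\oint E(1/q)\,\Omega\,\Theta^2\,\frac{1-\lambda^2}{(1-\lambda q)^2}\,dq=\sum_j\mu_j\,\Omega(\lambda_j)\Theta(\lambda_j)^2\,\frac{(1-\lambda_j)(1-\lambda^2)}{(1-\lambda\lambda_j)^2}.$$
The left side has modulus at most 4, because the Poisson kernel has mean one. Every term on the right is nonnegative, and the last fraction is at least $\frac12\operatorname{sech}^2((\xi-\xi_j)/2)$. Summing over the integers $\xi\in[0,\Xi+1]$ yields
$$\sum_{\xi_j\le\Xi+1}\mu_j\,\Omega(\lambda_j)\,\Theta(\lambda_j)^2\lesssim\Xi. \tag{18}$$

Let $p_i=(1+q_i)/(1-q_i)$ and $y_i=\log|p_i|$. At $\lambda=\tanh(\xi/2)$, the $i$-th factor of $\Theta$ has modulus
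$$\frac{|e^\xi-p_i|}{|e^\xi+\bar p_i|}\ge\tanh\frac{|\xi-y_i|}2.$$
Thus $\Theta(\lambda)^2\ge e^{-\Lambda(\xi)}$, where
$$\Lambda(\xi)=\sum_i2\log\coth\frac{|\xi-y_i|}2,\qquad \int_{\mathbb R}2\log\coth\frac{|y|}2\,dy=\pi^2. \tag{19}$$

*Step 3: counting poles.* For $\xi\ge0$ define
$$\varphi(\xi)=(b-\alpha\xi)_++(\chi(\xi)-\alpha\xi)_+.$$
This function is nonincreasing and at most $a$. It vanishes for $\xi\ge\Xi$, since there $\chi\le1$ and $\alpha\xi\ge b\ge2$. Wherever it is positive, it is at most $b+\chi-\alpha\xi$.

Cover $[c_0,\Xi]$ by consecutive half-open cells $J$ of length $h=a^{-2}$, starting at $c_0$. Let $\varphi_J$ be the value of $\varphi$ at the right endpoint of $J$, and let $\Lambda_J=\sup_J\Lambda$. If $\varphi_J>0$, Assumption 2 and Step 1 show that $J$ contributes at least $c_0^{-1}he^{\varphi_J-\Lambda_J}$ to (18). Since $t_+\le e^t$,
$$\sum_Jh\,(\varphi_J-\Lambda_J)_+\lesssim\Xi.$$

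Call a cell *good* if its distance from every $y_i$ is at least $h$. At most $3n$ cells are not good. On a good cell, the supremum of the $i$-th term of $\Lambda$ is at most its mean over the adjacent interval of length $h$ on the side of $y_i$. For fixed $i$ these intervals do not overlap. Hence (19) gives $\sum_{J\text{ good}}h\Lambda_J\le\pi^2n$. Consequently
$$\int_{c_0}^\infty\varphi\le ha+\sum_Jh\varphi_J\le\pi^2n+\frac{3n+1}a+C\Xi.$$
Multiply by $1-1/a$ and use $\int_{c_0}^\infty\varphi\le a\Xi$. This gives
$$\pi^2n\ge\int_{c_0}^\infty\varphi-C(b+\log a). \tag{20}$$

*Step 4: the integral.* The first term of $\varphi$ contributes at least $b^2/(2\alpha)-c_0b$. On $[c_0,c_0+1]$, the second contributes at least $e^{-c_0-1}(a-b)-C$. For large $a$, (20) now gives (10).

If $Y=\log(a/M)\ge c_0$, the second term also contributes at least
$$\int_{c_0}^Y(a-b-Me^\xi-\alpha\xi)\,d\xi\ge(a-b)Y-Ca.$$
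This proves (11). If $Y<c_0$, then (11) follows from (10). ∎

### Proof of Lemma 2

At the origin, $R^r=1-\eta\zeta+\cdots$ and $P$ has no linear term. This gives the first claim.

On the unit circle $\operatorname{Re}s\ge0$, and $R=s/(\kappa+(1-\kappa)s)$. Hence
$$|R|\le e^{2\kappa},\qquad |R-1|\le2\kappa/|s|,\qquad |R'|\le4\kappa/|s|^2.$$
It follows that $|R^r-1|\le2\eta e^{2\eta}/|s|$ and $|(R^r)'|\le4\eta e^{2\eta}/|s|^2$. Thus $f=s^2\big((1+\eta\zeta)R^r-1\big)$ satisfies $|f|+|f'|\le C\eta e^{3\eta}$ on the circle, with $C$ absolute. Cauchy–Schwarz and Parseval give $\|f\|_1\le\max|f|+2\max|f'|$.

Now $1-S_0=(1-P)-(P/s^2)f$, and $P/s^2$ is a polynomial depending only on $\ell$. Therefore
$$\|1-S_0\|_1\le1+4/\ell+C_\ell\,\eta e^{3\eta}.$$
Take $c_1=\min\{1/12,1/(4C_\ell)\}$. The right side is then at most $1+\frac m2e^{m/4}$. This is at most $e^{m/2}$, because $m/2\le2\sinh(m/4)$. ∎

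### Proof of Lemma 3

Put $t_j=\lambda_j/(1-\lambda_j)\le e^{\xi_j}$, so that $\Phi(s)=\sum_j\mu_j/(1+st_j)$. For $\sigma>0$, Assumption 1 gives
$$\psi(\sigma):=1-\Phi(\sigma)=\sum_j\frac{\mu_j\sigma t_j}{1+\sigma t_j}\le\sum_j\mu_j\min\{1,\sigma e^{\xi_j}\}\le\int_0^1c_0(\sigma/y)^\alpha\,dy\lesssim\sigma^\alpha. \tag{21}$$

Let $M_s=I-A^f+sA^f$ and $\|x\|_s^2=x^*M_{|s|}x$. In the given sector,
$$|x^*M_sx|\ge\cos(3\pi/8)\,\|x\|_s^2,\qquad |y^*M_sx|\le\|y\|_s\|x\|_s.$$
The state error $d=x(s)-V(I-\zeta A)^{-1}B$ satisfies $V^TM_sd=0$. Therefore
$$\Phi-\hat\Phi=d^TM_sd. \tag{22}$$
Also $d^*M_sd=(x(s)-y)^*M_sd$ for every $y$ in the complex range of $V$, so $\|d\|_s\lesssim\|x(s)-y\|_s$. In modal coordinates this gives, for any complex numbers $\gamma_i$,
$$|\Phi-\hat\Phi|\lesssim\sum_j\mu_j(1+|s|t_j)\Big|\frac1{1+st_j}-\sum_i\frac{\gamma_i}{1+s_it_j}\Big|^2. \tag{23}$$
In particular, $d$ and $\Phi-\hat\Phi$ vanish at the nodes. We may assume that $s$ is not a node. Note that $|1+st|\asymp1+|s|t$ for $t\ge0$.

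If $|s|\le s_1$, take $\gamma_1=1$ and all other $\gamma_i=0$. Then (23) is at most a constant times $\psi(s_1)$, and (21) applies.

For the second case, regard $\beta$ as a rational function of $w=\sqrt s$, and put $f(w)=1/\big((\sqrt{s_1}+w)\beta(w)\big)$. The even function $f(w)+f(-w)$ vanishes at infinity. Its only poles are simple and lie at $w^2=s_i$. In the variable $t=-1/w^2$ it therefore has the form
$$\rho(t)=\frac{Q(t)}{\prod_i(1+s_it)},$$
where $\deg Q$ is at most the number of nodes. By partial fractions, there are $\gamma_i$ with
$$\frac1{1+st}-\sum_i\frac{\gamma_i}{1+s_it}=\frac{\rho(t)}{\rho(-1/s)\,(1+st)}.$$

For $t>0$ the variable $w$ is imaginary and $|\beta(w)|=1$. Hence $|\rho(t)|\le2\sqrt t$ for all $t\ge0$. At $w=\sqrt s$ we have $|f(-w)|\le1/|\sqrt{s_1}+w|$, so
$$|\rho(-1/s)|\ge\frac{|\beta|^{-1}-1}{|\sqrt{s_1}+w|}\ge\frac1{4|\beta|\sqrt{|s|}}.$$
Substitution in (23) gives $|\Phi-\hat\Phi|\lesssim|\beta|^2\psi(|s|)$. Now apply (21). ∎

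### Proof of Proposition 2

*Step 1: the count.* We have
$$n_1\le1+\int\varrho=\frac{(b'+6)^2/(2\alpha)+a'\xi_*}{\pi^2-2\pi/r}+O(a).$$
Here $\xi_*=\log_+(a/m)+O(1)$ and $\eta\xi_*\le r$, so $a'\xi_*=a\log_+(a/m)+O(a)$. Also $(b'+6)^2=b^2+O(a+b\log a)$, and $b\log a\le a+b\log b$. The numerator is $O(a^2)$, so replacing the denominator by $\pi^2$ costs $O(a)$. This proves (15).

*Step 2: the error on a contour.* Put $\theta=1/r$. Let $\Gamma$ be the boundary of the sector $\{|\arg s|<\pi/2+\theta,\ |s|<3\}$. For nonzero $s\in\Gamma$, write $\xi=\log(1/|s|)\ge-\log3$ and $s_i=e^{-y_i}$. Expanding $|\sqrt{s_i}\pm\sqrt s|^2$ gives
$$-\log|\beta|^2\ge\sum_ig(\xi-y_i),\qquad g(y)=\log\frac{\cosh(y/2)+\omega}{\cosh(y/2)-\omega},\qquad \omega=\cos\Big(\frac\pi4+\frac\theta2\Big).$$
The kernel $g$ is even and decreasing in $|y|$, with $g(0)<2$ and $g(y)\asymp e^{-|y|/2}$. The derivative of $\int g$ with respect to $\omega$ is $4\pi/\sqrt{1-\omega^2}$. Hence $\int g=4\pi\arcsin\omega=\pi^2-2\pi/r$.

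We claim that $(g*\varrho)(\xi)\ge\Psi(\xi)$ for $\xi\ge-\log3$. The first term of $\Psi$ is convex on $\mathbb R$, so averaging it against $g/\int g$ does not decrease it. Averaging the second term loses $O(ae^{-|\xi-\xi_*|/2})$. Restricting $\Psi$ to $[0,\infty)$ loses a further $O(ae^{-|\xi|/2})$, since $\Psi(y)\lesssim a+|y|$. For large $C_1$, the two additional terms in $\varrho$ cover these losses. This proves the claim.

The counting function of the nodes placed by $\varrho$ differs from its distribution function by at most one. The total variation of $g$ is less than 4, so integration by parts gives
$$-\log|\beta|^2\ge\Psi(\xi)-4.$$
In particular $|\beta|\le1/e$ when $|s|\ge s_1$. Moreover $s_1\le a^{-3}\le\kappa/e$ for large $a$. Lemma 3 now yields, on $\Gamma$,
$$|\Phi-\hat\Phi|\lesssim e^{-b'}\ \text{ everywhere},\qquad |\Phi-\hat\Phi|\lesssim e^{-b'-a'}\ \text{ if }|s|\ge\kappa/e. \tag{24}$$

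*Step 3: peak gains.* On $\Gamma$ we have $|\zeta|\ge1+|s|\sin\theta$. Let $f=\sum_kf_k\zeta^k$ be rational with no poles in the closed sector. Cauchy's formula gives, for $k_1\le\infty$,
$$\sum_{k\le k_1}|f_k|\lesssim\int_\Gamma|f|\,\min\{k_1+1,\ a/|s|\}\,|ds|. \tag{25}$$
All finite poles of $\Phi$, $\hat\Phi$ and $S_0$ lie on the negative $s$-axis, so (25) applies to the functions below.

Take $f=\Phi-\hat\Phi$ and $k_1=\lceil1/s_1\rceil$. Since $\log(1/s_1)\lesssim a$, the sum in (25) is $O(a^2e^{-b'})$.

For $k>k_1$ we use positivity. The Taylor coefficients of $\Phi$ and $\hat\Phi$ in $\zeta$ are nonnegative, and $1-(1-s_1)^k\ge1/2$. The two tails are therefore at most $2(\Phi(0)-\Phi(s_1))$ and $2(\hat\Phi(0)-\hat\Phi(s_1))$. By (22), $\hat\Phi(0)\le\Phi(0)$ and $\hat\Phi(s_1)=\Phi(s_1)$. Both tails are thus at most $2\psi(s_1)\lesssim e^{-b'}$. Hence $\|E\|_1\lesssim a^2e^{-b'}=e^{-b}/a$.

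Finally, on $\Gamma$,
$$|\kappa+(1-\kappa)s|\ge\cos\theta\,\max\{\kappa,(1-\kappa)|s|\},\qquad (\cos\theta)^{-r}\le2.$$
So $|R|^r\le2e^{-r}$ for $|s|\le\kappa/e$, and $|R|^r\le2e^{2\eta}$ everywhere on $\Gamma$. Also $|P(1+\eta\zeta)|\lesssim a|s|^2$. With (24), this gives $|S_0E|\lesssim a|s|^2e^{-b'-r}$. Applying (25) with $k_1=\infty$ yields $\|S_0E\|_1\lesssim a^2e^{-b'-r}\le e^{-a}/a$. ∎

### Proof of Proposition 3

*Step 1: the model.* Let $n=n_1+r+\ell+3$. At every node, $x(s_i)=V(I-(1-s_i)A)^{-1}B$. These vectors span the range of $V$, so the ROM is controllable. By symmetry it is observable.

The functions $\sum_i\gamma_i/(1+s_it)$ have arbitrary numerators of degree less than $n$. If the vectors $x(s_i)$ are dependent, then fewer than $n$ distinct $t_j$ carry positive weight. By interpolation, the vectors then span the reachable subspace of the FOM. In that case $E=0$, and zero gains give all the claims. Assume from now on that the ROM has order $n$.

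*Step 2: inverses.* Choose orthonormal coordinates whose first vector is $B^f/|B^f|$. The Schur complement formula gives
$$\frac{|B^f|^2\,\zeta}{G}=1-\zeta A^f_{11}-\zeta^2A^f_{12}(I-\zeta A^f_{22})^{-1}A^f_{21}.$$
This function is stable and positive at $\zeta=1$. All its Taylor coefficients after the first are nonpositive, an instance of Kaluza's sign rule [17]. Hence $\|\zeta/G\|_1\le2/|B^f|^2$.

Assumption 1 places at least half of the weight at $\xi_j\le\alpha^{-1}\log(2c_0)$, so $|B^f|^2=\sum_j\mu_j(1-\lambda_j)\gtrsim1$. The same inverse bound applies to $\hat G_1$, whose coefficient of $\zeta$ differs from $|B^f|^2$ by $O(1/a)$ by (16). Therefore
$$\|\zeta/G\|_1+\|\zeta/\hat G_1\|_1\lesssim1. \tag{26}$$

*Step 3: the tubes.* Put $Z=(1-S_0)(G-\hat G_1)/\hat G_1$. By (16) and (26), $\|Z\|_1\lesssim1/a$. From (17),
$$S=\frac{S_0}{1+Z},\qquad T=\frac{1-S_0+Z}{1+Z},\qquad FS=-\frac TG.$$
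The estimates (16) also hold for the enlarged ROM. Together with Lemma 2 they give
$$\|SE\|_1+\nu\|T\|_1\le e^{-a}\big(e^{-m/2}+O(1/a)\big)<e^{-a}.$$
Using $TE=E-SE$ and (26), we also obtain
$$\|FSE\|_1+\nu\|FS\|_1\lesssim e^{-b}/a+e^{-a}.$$
The left side is less than $e^{-b}$ when $a_0$ and $C_2$ are large.

*Step 4: realization.* Write $S_0=N_0/D_0$ with $D_0=(1-(1-\kappa)\zeta)^r$. Write $\hat G_1=\zeta N_1/D_1$ in lowest terms with $N_1(0)=1$. Then $F=F_1/F_2$, where
$$F_1=-D_1(D_0-N_0)/\zeta,\qquad F_2=N_0N_1.$$
Both are polynomials of degree at most $n-1$. By Lemma 2, $F_1(0)=0$ and $F_2(0)=1$. Put $f_i(q)=q^nF_i(1/q)$. Then $f_2$ is monic of degree $n$, $\deg f_1<n$, and both vanish at zero.

Write $H(qI-A)^{-1}B=N(q)/D(q)$ with $D=\det(qI-A)$. These polynomials are coprime, because the ROM is minimal. The real monic polynomial $Df_2-Nf_1$ has degree $2n$ and has a real root. It therefore has at least two real roots, counted with multiplicity, and splits into two real monic factors of degree $n$. Choose $K$ and $L$ so that these factors are the characteristic polynomials of $A+BK$ and $A-LH$.

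Let $\tilde f_1/\tilde f_2$ be the resulting controller in the variable $q$, where $\tilde f_2=\det(qI-A-BK+LH)$. The separation principle, applied to the ROM, gives
$$D\tilde f_2-N\tilde f_1=Df_2-Nf_1.$$
Thus $D$ divides $\tilde f_1-f_1$, which has degree less than $n$. Hence $\tilde f_i=f_i$, and the gains realize $F$.

*Step 5: stability.* We now have
$$\det(I-\zeta A_\epsilon)=\det(I-\zeta A^f)\,(F_2-GF_1)=\det(I-\zeta A^f)\,D_0N_1(1+Z).$$
No factor on the right vanishes for $|\zeta|\le1$. For $N_1$ this follows from (26). So $A_\epsilon$ is Schur stable.

Repeating the computation with the ROM as the plant replaces $Z$ by $(1-S_0)(\hat G-\hat G_1)/\hat G_1$. By (16), its norm is also $O(1/a)$. Hence $A+BK$ and $A-LH$ are Schur stable. ∎

### Proof of Theorem 1

*Upper bounds.* First apply Proposition 2 with the design parameters $b=a$ and $m=\infty$. Take the Galerkin ROM on the span of its vectors, with zero gains. It is stable, and it is minimal as in Step 1 of the preceding proof. For every noise level this design has $\Delta_u=0$ and
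$$\Delta_z\le\|E\|_1<e^{-a},\qquad \pi^2n\le\frac{a^2}{2\alpha}+O(a\log a). \tag{27}$$
This proves the upper bound in (8). It also proves the upper bound in (6) when $a-b<C_2$. When $a-b\ge C_2$, use Propositions 2 and 3. The upper bound in (7) follows from that in (6).

*Lower bounds.* Let $m\ge m_0$. By Lemma 1, Proposition 1 applies with $M=1+m$, or with some finite $M$ if $m=\infty$. We have
$$\log_+\frac a{1+m}=\log_+\frac am+O(1),\qquad b\log_+\frac am\lesssim a+b\log b.$$
So (11) gives the lower bound in (6).

Inequality (10) gives $n\gtrsim b^2+a$. If $b\le a/2$, then (11) gives $a\log_+(a/m)\lesssim n+a\lesssim n$. If $b>a/2$, then $a\log_+(a/m)\lesssim b^2\lesssim n$. This proves (7).

If $m\le-m_0$, Lemma 1 gives $|S|\ge1-e^{-m_0}$ on the circle. Then (9) holds with $b$ replaced by $a-C$. Now (10) gives the lower bound in (8). ∎

### Proof of Corollary 1

Lemma 1 and (10), with $b=2$, give $n\gtrsim a$. Put
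$$b=\pi\sqrt{2\alpha n}-\gamma\log(n+2).$$
Then $b\ge2$ for large $a$. We may assume $n\le a^2$ and $b\le a/2$, since otherwise $n\gtrsim a^2$. By (12) and Lemma 1, (9) holds with this $b$. Moreover
$$\pi^2n-\frac{b^2}{2\alpha}\lesssim\sqrt n\log a.$$
Now (10) gives $a\lesssim\sqrt n\log a$. If $m\le\sqrt a$, then (11) with $M=1+\sqrt a$ gives $a\log a\lesssim\sqrt n\log a$. These are the two claimed bounds.

For balanced truncation we use two published facts about the Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a stable discrete-time system. Every stable model of order at most $j$ has uniform error at least $\sigma_{j+1}$ on the circle [14]. Balanced truncation to order $n$ has uniform error at most $2\sum_{j>n}\sigma_j$ [18].

The design (27) needs only Assumption 1, so it is available for every large value of its accuracy parameter. Together with $\sigma_1\le1$, it gives
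$$\sigma_{j+1}\le(j+2)^Ce^{-\pi\sqrt{2\alpha j}}\qquad(j\ge0).$$
Summing over $j\ge n$ proves (12). ∎

### Proof of Proposition 4

Let $\vartheta_j=(2j-1)\pi/(2n^f+1)$ for $j=1,\dots,n^f$. The eigenvectors of $A^f$ are $(\sin i\vartheta_j)_i$, with squared norm $(2n^f+1)/4$. Hence
$$\lambda_j=\cos^2(\vartheta_j/2),\qquad \mu_j=\frac{4\lambda_j}{2n^f+1}.$$
The weights sum to one, because $\operatorname{tr}A^f=(2n^f+1)/4$.

The variables $\vartheta$ and $\xi$ are related by $\sin^2(\vartheta/2)=2/(1+e^\xi)$. Thus $\vartheta\asymp e^{-\xi/2}$ for $\xi\ge0$, and $|d\vartheta/d\xi|\asymp e^{-\xi/2}$ for $\xi\ge1$, with absolute constants. At most $(2n^f+1)\vartheta/\pi$ of the angles lie in $(0,\vartheta]$. This gives Assumption 1.

For $1\le\xi\le2b+\log a$, the interval $[\xi,\xi+a^{-2})$ corresponds to an interval of angles with length comparable to $a^{-2}e^{-\xi/2}$. If $n^f\ge a^3e^b$, this length is at least a constant times $\sqrt a$ grid spacings. For large $a$, the interval therefore contains at least a constant times $n^fa^{-2}e^{-\xi/2}$ of the angles. Each has $\lambda_j\ge\tanh(1/2)$, so $\mu_j\gtrsim1/n^f$. This gives Assumption 2. ∎
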